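# How Many Classes? Sharp Bounds on the Factorization Capacity of Integer Discrete Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how the ability of an integer discrete flow to factorize a distribution depends on the number of latent classes. For data with $d$ dimensions and $K$ classes, factorization is known to be possible with $K^d$ latent classes. We start by computing the worst-case compression overhead of a factorized base distribution for every number of classes $M$ between $K$ and $K^d$. Up to an error that is polylogarithmic in the overhead itself, it equals $d$ times the capacity of an explicit Z-channel. It follows that an overhead of $\varepsilon$ nats per dimension is reached with $K^{(1+o(1))/(e\varepsilon)}$ classes, independently of the dimension, and not with fewer. Next, we find the exact second-order term for fixed $K$ and $M$. We also determine the overhead up to absolute constant factors all the way to $M=K^d$, which shows that exact factorization cannot spare a single class. Finally, we show that four additive coupling layers attain all of our upper bounds.

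## 1 Introduction

Integer discrete flows (Hoogeboom et al., 2019) compress data by applying an invertible map and entropy coding the result under a base distribution. A factorized base distribution is convenient, because each dimension can then be coded on its own. Any dependence that the flow fails to remove is paid for in code length. Papamakarios et al. (2021) observed that a flow on a fixed finite domain cannot always remove all dependence. In response, van den Berg et al. (2021, Lemmas 1 and 2) proved that additive coupling layers factorize every distribution on $\{0,\dots,K-1\}^d$ once the domain is enlarged. Their construction uses $2(d-1)$ layers and stores the whole data point in one coordinate with $K^d$ classes. For a CIFAR-10 image this coordinate is an integer of 24576 bits. Their result leaves open what a moderate number of extra classes can achieve.

In this paper we answer this question for every number of classes. We first derive a closed formula for the worst-case overhead, with matching upper and lower bounds that are uniform in all parameters. The formula gives the exact number of classes needed for a prescribed asymptotic overhead per dimension, and this number does not depend on $d$. We then turn to exact factorization, prove that $K^d$ classes are necessary, and find the rate at which the overhead vanishes near this point. Lastly, we show that the optimal maps need only four coupling layers, and that deeper flows can compute them without large intermediate values.

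## 2 Related work

**Flows for discrete data:** Tran et al. (2019) study flows that keep the $K$ classes of the data, while Hoogeboom et al. (2019) work on the integer lattice. The negative example of Papamakarios et al. (2021) and the positive result of van den Berg et al. (2021) concern the two endpoints, $M=K$ and $M=K^d$, of the trade-off studied here.

**Factorial codes:** Minimizing the sum of marginal entropies over invertible codes goes back to Barlow et al. (1989). The closest result to ours is Theorem 1 of Painsky et al. (2017), which treats $K=M=2$. Its proof places the asymptotic worst-case overhead between about $0.317$ and $1$ bit per dimension. We borrow two ideas from that work: assigning codewords in order of probability, and using an atom plus a flat distribution as a hard instance. Li (2020) represents a random variable by exactly independent components, but allows a non-injective decoder and unbounded alphabets. We are not aware of earlier sharp bounds for $K<M<K^d$.

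**Tools from source coding:** Writing an ordered distribution as a mixture of uniform distributions is a standard step in the coding of monotone sources (see Ryabko, 1979). Ordering words by weight is used in distribution matching, where a uniform distribution on a codebook has divergence at least about $\frac12\ln d$ from a fixed non-uniform i.i.d. target (Schulte & Geiger, 2017; Kramer, 2021). The same effect causes our second-order term. Our marginals depend on the flow and need not be identical, so we prove the version that we use.

**Products of additive couplings:** In algebra, additive coupling layers have been studied by Abért & Keleti (2002), who write every permutation of $\mathbb R^2$ as a product of 209 of them, and by Komjáth (2002). Our Lemma 5 is an elementary relative of these results for finite sets.

## 3 Background: discrete flows and total correlation

Throughout, $d\ge2$ and $2\le K\le M$ are integers, $[M]=\{0,\dots,M-1\}$, and entropies are in nats. An additive coupling layer splits the coordinates of $\mathbf x\in\mathbb Z^d$ into two nonempty parts and maps

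$$(\mathbf x_a,\mathbf x_b)\mapsto(\mathbf x_a,\ \mathbf x_b+\lfloor \mathbf t(\mathbf x_a)\rceil).$$

An integer discrete flow is a composition of such layers. As in van den Berg et al. (2021), the translations $\mathbf t$ are unrestricted.

Let $\mathbf x\sim p$ take values in $[K]^d$, let $f:[K]^d\to[M]^d$ be injective, and put $\mathbf y=f(\mathbf x)$. Under a factorized base distribution $q$, the expected code length $\mathbb E[-\ln q(\mathbf y)]$ exceeds $H(\mathbf x)$ by $\mathrm{KL}(p_{\mathbf y}\|q)$. The best $q$ is the product of the marginals, and the remaining overhead is the total correlation

$$\mathrm{TC}(\mathbf y)=\sum_{i=1}^dH(y_i)-H(\mathbf y).$$

We study the overhead of the best map on the worst distribution:

$$R(d,K,M)=\max_p\ \min_{f:[K]^d\to[M]^d\text{ injective}}\mathrm{TC}(f(\mathbf x)).$$

Section 6 shows that every injection is computed by an integer discrete flow, so restricting the minimum to flows does not change $R$. The result of van den Berg et al. (2021) states that $R=0$ for $M\ge K^d$. We write

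$$N=K^d,\qquad \ell=\frac{\ln N}{\ln M},$$

so that $\ell$ is the length of a data point in base $M$. For $K\le M\le N$ we have $1\le\ell\le d$.

## 4 How well can a flow factorize with a limited number of classes?

In this section we compute $R$. It helps to start from an example. Suppose that an image is uniform noise with probability $t$ and blank otherwise, and that the blank image is mapped to $\mathbf 0$. The $K^d$ noise images need distinct codes, so a typical one must have a certain fraction of nonzero coordinates. Let $h$ be the binary entropy. A coordinate that is nonzero with probability $a$ has entropy at most

$$\varphi(a)=h(a)+a\ln(M-1).$$

This function is concave, and it increases from $0$ to $\ln M$ on $[0,1-1/M]$. The required fraction is therefore at least the number $\alpha=\alpha(K,M)$ defined by

$$\varphi(\alpha)=\ln K,\qquad 0<\alpha\le 1-1/M.$$

Each nonzero coordinate reveals that the image is not blank, and a factorized model pays for this information again in every dimension. The channel from "blank or noise" to "zero or nonzero" is a Z-channel. If noise gives a nonzero value with probability $a$, its capacity is (see Golomb, 1980)

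$$C(a)=\ln\big(1+e^{-h(a)/a}\big)=\ln\big(1+a(1-a)^{(1-a)/a}\big),\qquad C(0)=0.$$

Our main result says that this example is essentially the worst case, for every number of classes.

**Theorem 1.** *For all $d\ge2$ and $2\le K\le M\le K^d$,*

$$d\,C(\alpha)-\ln2\ \le\ R(d,K,M)\ \le\ d\,C(\alpha)+10(1+3\ln\ell)^2 .$$

*Moreover, $\ell/(5e)\le d\,C(\alpha)\le\ell\ln2$. Hence $R/(d\,C(\alpha))\to1$ along every sequence of parameters with $\ell\to\infty$.*

The map behind the upper bound sends likely data points to words with few nonzero entries. Suppose the base distribution makes each entry nonzero with probability $\theta$. A word with a fraction $b$ of nonzero entries then costs about $d\,\mathrm{KL}(b\|\theta)$ more than the logarithm of its rank, and the best $\theta$ keeps this below $d\,C(\alpha)$ for all $b\in[0,\alpha]$. We also reserve one coordinate for the leading digit of the rank, which removes all dependence on $M$ from the error. The full proof is in Appendix B.

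At the endpoint $K=M=2$, the limit of $R/d$ is $\log_2(5/4)\approx0.322$ bits, which closes the gap left by Painsky et al. (2017). Table 1 shows the effect of extra classes on 8-bit data.

*Table 1: Asymptotic worst-case overhead $C(\alpha)$ for $K=256$.*

| Bits per latent coordinate, $\log_2M$ | 8 | 9 | 16 | 32 | 64 |
|---|---|---|---|---|---|
| Overhead in bits per dimension | 0.98 | 0.63 | 0.27 | 0.13 | 0.06 |

The formula can also be solved for the number of classes.

**Corollary 2.** *Fix $M\ge K\ge2$ and $0<\varepsilon<C(1-1/K)$. Then $\lim_{d\to\infty}R(d,K,M)/d\le\varepsilon$ if and only if*

$$M\ \ge\ 1+(e^\varepsilon-1)\,K^{1/C^{-1}(\varepsilon)} .$$

*As $\varepsilon\to0$, this threshold is $K^{(1+o(1))/(e\varepsilon)}$.*

When the numbers of classes are fixed, we can determine $R$ up to a bounded number of nats per data point.

**Theorem 3.** *Fix $2\le K\le M$. As $d\to\infty$,*

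$$R(d,K,M)=d\,C(\alpha)+\kappa\ln d+O_{K,M}(1),$$

*where $\kappa=0$ for $M=K$, and*

$$\kappa=\frac{(1-e^{-C(\alpha)})\ln K}{2\alpha^2\varphi'(\alpha)}>0\qquad\text{for }M>K.$$

*The upper bound is attained with an i.i.d. base distribution that does not depend on the data distribution.*

The error term in Theorem 1 therefore cannot be replaced by a constant. The last statement shows that, for fixed $K$ and $M$, learning the base distribution improves the worst case by only a bounded amount. See Appendix C for the proof.

## 5 Does exact factorization need exponentially many classes?

Theorem 1 gives little information when $\ell$ is bounded, so we examine this regime separately. Consider the example of Papamakarios et al. (2021), with masses $0.1,0.2,0.3,0.4$ on $\{0,1\}^2$, which van den Berg et al. (2021) factorize with four classes. Three classes do not suffice. The support of a factorized distribution is a product set, and with three classes a product set of four points is a $2\times2$ block. No arrangement of these masses in such a block has rank one.

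The next theorem extends this observation and makes it quantitative.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge2$ and $2\le K\le M<K^d$, with $\delta=1-M/K^d$,*

$$c_1\,\ell\,\delta\ln(e/\delta)\ \le\ R(d,K,M)\ \le\ c_2\,\ell\,\delta\ln(e/\delta).$$

*In particular, every distribution on $[K]^d$ can be factorized exactly with $M$ classes if and only if $M\ge K^d$.*

The total overhead thus tends to zero only if $M/K^d\to1$, whereas a small overhead per dimension needs only a constant number of classes. The lower bound again uses an atom plus a flat distribution. We show that a nearly factorized encoding of it must put almost everything in one coordinate, and that the points which do not fit there create dependence. Details are in Appendix D.

## 6 Realizing the optimal maps with additive coupling layers

So far we have optimized over all injections. The following lemma transfers the results to integer discrete flows.

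**Lemma 5.** *Let $f:[K]^d\to[M]^d$ be injective.*

*(a) For any fixed split of the coordinates, $f$ is the restriction of a flow with four alternating additive coupling layers.*

*(b) If the split may vary between layers, $f$ is the restriction of a flow whose intermediate values on $[K]^d$ all lie in $\{-1,\dots,M+1\}^d$.*

Part (a) stores the data point temporarily in one part of the coordinates, using the positional encoding of van den Berg et al. (2021). Part (b) shows that the bounds do not rely on hiding an exponential number of classes in the intermediate layers, although it may use many layers. Both parts are proved in Appendix E.

## 7 Conclusion

We determined the trade-off between the number of latent classes of an integer discrete flow and the worst-case cost of a factorized base distribution. The cost per dimension is the capacity of a Z-channel, a number of classes independent of the dimension makes it as small as desired, and exact factorization requires all $K^d$ classes.

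These are statements about expressivity. The optimal maps sort the data by probability, and the translations that implement them can be exponentially large tables. The lower bounds concern fully factorized base distributions and do not cover conditional multi-level priors. Finding the corresponding trade-off for such priors, or for translation networks of limited size, is a natural next step.

---

# Supplementary Material

## A Preliminaries

The weight $|\mathbf z|$ of a word $\mathbf z\in[M]^n$ is its number of nonzero entries. Put

$$S_n(w)=\binom nw(M-1)^w,\qquad V_n(w)=\sum_{j\le w}S_n(j).$$

We use standard properties of entropy and divergence (Cover & Thomas, 2006), including the bound

$$S_n(w)\ge e^{n\varphi(w/n)}/(n+1).\tag{1}$$

We also use that $h(u)\le u\ln(e/u)$, and that $u\ln(e/u)$ increases on $(0,1]$. A distribution with masses $p_1\ge\dots\ge p_N$ is a mixture of the uniform distributions on the initial segments $\{1,\dots,r\}$, with weights $r(p_r-p_{r+1})$, where $p_{N+1}=0$.

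For $t\in(0,1)$ and $a\in(0,1]$ define

$$g_t(a)=h(ta)-t\,h(a),\qquad\lambda(a)=\frac{h(a)}a,\qquad\theta(a)=\frac1{1+e^{\lambda(a)}}=1-e^{-C(a)},$$

and let $g_t(0)=0$.

**Lemma 6.**

*(i) $g_t$ is strictly convex and strictly increasing on $[0,1]$.*

*(ii) $C(a)=\max_tg_t(a)$, and the maximum is attained at $t=\theta(a)/a\in(0,1)$. Hence $C$ is convex and strictly increasing.*

*(iii) $a/e\le C(a)\le\min\{a\ln2,\ a/e+a^2\}$.*

*(iv) $C(a+u)-C(a)\le u\ln(e/u)$ for $0<u\le1-a$.*

*Proof.* (i) The derivative $g_t'(a)=t\ln\frac{1-ta}{t(1-a)}$ is strictly increasing, and it tends to $t\ln(1/t)>0$ as $a\to0$.

(ii) The function $v\mapsto h(v)-\lambda(a)v$ has maximum $C(a)$, attained at $v=\theta(a)$. Its value at $v=ta$ is $g_t(a)$. Since $h(a)\ge a\ln(1/a)$, we have $\theta(a)<e^{-\lambda(a)}\le a$.

(iii) By (i), $C(a)\ge g_{1/e}(a)\ge a/e$. Convexity and $C(1)=\ln2$ give $C(a)\le a\ln2$. Finally, $C(a)\le e^{-\lambda(a)}\le ae^{a-1}\le a(1/e+a)$.

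(iv) By convexity, the left side is at most $C(1)-C(1-u)\le\ln2-g_{1/2}(1-u)$. This is the conditional entropy of a fair bit given a copy in which a one is turned into a zero with probability $u$. By Fano's inequality it is at most $h(u/2)\le u\ln(e/u)$. ∎

**Lemma 7.** *We have $\ell/(5d)\le\alpha\le\ell/d$. If $M>K$, then $\varphi'(\alpha)\ge1$.*

*Proof.* Put $\rho=\ell/d=\ln K/\ln M\le1$. Concavity of $\varphi$ gives $\ln K=\varphi(\alpha)\ge\alpha\ln M$, so $\alpha\le\rho$. Since $5e<16\le K^4$,

$$\varphi(\rho/5)\le\tfrac15\ln(5e)+\tfrac15\ln K\le\ln K,$$

so $\alpha\ge\rho/5$. Next, $\varphi'(\alpha)=\ln\frac{(M-1)(1-\alpha)}\alpha$ gives the identity $\varphi(\alpha)+(1-\alpha)\varphi'(\alpha)=\ln\frac{M-1}\alpha$. If $K\le M-1$, it follows that $(1-\alpha)\varphi'(\alpha)\ge\ln(1/\alpha)\ge1-\alpha$. ∎

## B The overhead for any number of classes

The bounds on $d\,C(\alpha)$ in Theorem 1 follow from Lemmas 6(iii) and 7. It remains to bound $R$.

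### B.1 Proof of the lower bound in Theorem 1

Let $t=\theta(\alpha)/\alpha$. Let $\mathbf x$ be uniform on $[K]^d$ with probability $t$, and equal to a fixed point $\mathbf x_0$ otherwise. Let $f$ be any injection. Relabeling the classes of each coordinate does not change the total correlation, so we may assume $f(\mathbf x_0)=\mathbf 0$.

Let $U$ be the uniform distribution on $f([K]^d)$, with marginals $P_1,\dots,P_d$, and put

$$a_i=1-P_i(0),\qquad T=\sum_iH(P_i)-\ln N\ge0 .$$

The coordinate $y_i$ is nonzero with probability $ta_i$, and conditionally on being nonzero it has the same law as under $P_i$. Therefore $H(y_i)=g_t(a_i)+tH(P_i)$. Since $H(\mathbf y)\le\ln2+t\ln N$,

$$\mathrm{TC}(\mathbf y)\ \ge\ \sum_ig_t(a_i)+tT-\ln2.\tag{2}$$

Let $\bar a$ be the mean of the $a_i$. We have $d\ln K\le\sum_iH(P_i)\le\sum_i\varphi(a_i)\le d\varphi(\bar a)$, so $\bar a\ge\alpha$. By Lemma 6, $\sum_ig_t(a_i)\ge d\,g_t(\bar a)\ge d\,g_t(\alpha)=d\,C(\alpha)$. ∎

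### B.2 The encoding

Let $1\le n\le d-1$ satisfy $M^{n+1}\ge N$. Order the pairs $(m,\mathbf z)\in[M]\times[M]^n$ first by the weight $w=|\mathbf z|$, then by $m$, and then lexicographically by $\mathbf z$. Send the $r$-th most likely data point to the $r$-th pair, and pad with zeros to obtain $\mathbf y=(m,\mathbf z,0,\dots,0)$.

For $a\in(0,1]$ put $\psi_a(b)=\lambda(a)b-h(b)$. This function is strictly convex and vanishes at $0$ and $a$. It is therefore nonpositive on $[0,a]$, and positive and increasing on $(a,1]$.

**Lemma 8.** *For every data distribution and every $a\in(0,1]$,*

$$\mathrm{TC}(\mathbf y)\le n\,C(a)+n\,\mathbb E\,\psi_a(w/n)+2\ln(n+1).$$

*Proof.* Let $q(0)=1-\theta(a)$ and $q(j)=\theta(a)/(M-1)$ for $j\ne0$. Then

$$-\ln q^{\otimes n}(\mathbf z)=nC(a)+w\big(\lambda(a)+\ln(M-1)\big).$$

As base distribution take the product of the law of $m$, of $q^{\otimes n}$, and of point masses on the padding. This gives

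$$\mathrm{TC}(\mathbf y)\le nC(a)+\big(\lambda(a)+\ln(M-1)\big)\mathbb Ew-H(\mathbf z\mid m).$$

We have $H(\mathbf z\mid m)\ge H(\mathbf z\mid m,w)$. By (1), it therefore suffices to prove

$$\mathbb E\ln S_n(w)-H(\mathbf z\mid m,w)\le\ln(n+1).\tag{3}$$

The left side is convex in the law of $(m,\mathbf z)$, so we may assume that this law is uniform on an initial segment, say of length $r$.

The pairs with given values of $(m,w)$ form an interval of the order, which we call a cell. Every cell that meets the segment is contained in it, except possibly the last. Suppose the last cell has weight $w$ and size $S=S_n(w)$, and that a fraction $u\in(0,1]$ of it lies in the segment. The left side of (3) then equals $(uS/r)\ln(1/u)$.

If $w=0$, then $u=1$ and we are done. Otherwise at least $MS_n(w-1)\ge S/n$ pairs precede the cell, so $r\ge(u+1/n)S$. Finally,

$$u\ln\frac1u=u\ln(n+1)+u\ln\frac1{u(n+1)}\le u\ln(n+1)+\frac1{e(n+1)}\le\Big(u+\frac1n\Big)\ln(n+1),$$

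which proves (3). ∎

If $MV_n(W)\ge N$, the encoding only uses weights $w\le W$. Taking $a=W/n$ in Lemma 8 gives

$$R\le n\,C(W/n)+2\ln(n+1)\quad\text{whenever }1\le W\le n\le d-1\text{ and }MV_n(W)\ge N.\tag{4}$$

### B.3 Proof of the upper bound in Theorem 1

We first take $n=d-1$ and $L=\ln d$, and show that

$$R\le d\,C(\alpha)+10(1+L)^2.\tag{5}$$

*The case $M=K$.* Here $\alpha=1-1/M$, and we apply Lemma 8 with $a=\alpha$. Along the order, the values $\psi_\alpha(w/n)$ are first nonpositive, and then positive and nondecreasing. Their average over an initial segment is thus either nonpositive or at most their average over all pairs.

For a uniformly chosen pair, $w\sim\mathrm{Bin}(n,\alpha)$. The difference between $\psi_\alpha(b)$ and the binary divergence $\mathrm{KL}(b\|\alpha)$ is affine in $b$ and vanishes at $b=\alpha$. So the average over all pairs is

$$\mathbb E\,\mathrm{KL}(w/n\,\|\,\alpha)\le\frac{\mathbb E(w/n-\alpha)^2}{\alpha(1-\alpha)}=\frac1n .$$

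The bound $1/n$ carries over to mixtures of initial segments. Hence $R\le nC(\alpha)+1+2L$, which implies (5).

*The case $M>K$.* We find an integer $W$ that is admissible in (4) and satisfies $0<W-\alpha n\le10L+4$. If $n(1-\alpha)\le10L+4$, take $W=n$.

Otherwise take $W=\lceil\alpha n+\frac52L\rceil$, so that $W/n\le b:=\alpha+(1-\alpha)/4$. By Lemma 7 and $M\ge3$,

$$e^{-\varphi'(b)}=\frac{b}{(1-b)(M-1)}=\frac1{3(M-1)}+\frac43e^{-\varphi'(\alpha)}\le\frac16+\frac4{3e}<\frac23 .$$

Thus $\varphi'>\ln(3/2)>2/5$ on $[\alpha,b]$, and $n\varphi(W/n)\ge n\ln K+L$. By (1), $S_n(W)\ge K^n$, so $MV_n(W)\ge N$.

In both situations, put $v=W-\alpha n$. Lemma 6(iv) gives

$$n\big(C(W/n)-C(\alpha)\big)\le v\ln(en/v)\le\max\{1,v\}\ln(en)\le(10L+4)(1+L).$$

Since $(10L+4)(1+L)+2L\le10(1+L)^2$, inequality (4) implies (5).

*From $d$ to $\ell$.* If $\ell\ge d^{1/3}$, then $L\le3\ln\ell$ and (5) proves the theorem. If $\ell=1$, then $M=N$ and $R=0$. Suppose therefore that $1<\ell<d^{1/3}$, and take $W=\lceil\ell\rceil-1$ and $n=W^2\le d-1$. We have $V_n(W)\ge M^W$, so (4) applies. With Lemma 6(iii) it gives

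$$R\le W^2C(1/W)+2\ln(1+W^2)\le\ell/e+1+2\ln(1+\ell^2).$$

On the other hand, $\ln K\le h(\alpha)+\alpha\ln M$ and $\alpha\le\ell/d$ imply

$$\ell-d\alpha\le\frac{d\,h(\alpha)}{\ln M}\le\frac{\ell^2\ln(ed)}{d\ln K}\le\frac{d^{-1/3}\ln(ed)}{\ln2}\le\frac{3e^{-2/3}}{\ln2}<e .$$

Hence $\ell/e\le d\alpha/e+1\le d\,C(\alpha)+1$. We obtain $R\le d\,C(\alpha)+4+4\ln\ell$, which is stronger than required. ∎

### B.4 Proof of Corollary 2

By Theorem 1 the limit equals $C(\alpha)$. Put $a=C^{-1}(\varepsilon)$, so that $a<1-1/K\le1-1/M$. Then

$$C(\alpha)\le\varepsilon\iff\alpha\le a\iff\varphi(a)\ge\ln K\iff M-1\ge e^{-\lambda(a)}K^{1/a},$$

and $e^{-\lambda(a)}=e^\varepsilon-1$. By Lemma 6(iii), $a=(1+o(1))e\varepsilon$ as $\varepsilon\to0$. ∎

## C The second-order term

In this appendix, implied constants depend on $K$ and $M$. Write $\theta=\theta(\alpha)$, $t=\theta/\alpha$, $S=S_d$, $V=V_d$, and

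$$\Lambda_0=\frac{\ln K}\alpha=\lambda(\alpha)+\ln(M-1),\qquad G(\Lambda)=\ln\big(1+(M-1)e^{-\Lambda}\big).$$

Then $G(\Lambda_0)=C(\alpha)$, $G'(\Lambda_0)=-\theta$, and $G''$ is bounded.

### C.1 Proof of the upper bound in Theorem 3

Order $[M]^d$ by weight, and send the $r$-th most likely data point to the $r$-th word. If $M>K$, let $W$ be the least integer with $V(W)\ge N$. If $M=K$, let $W=\lceil\alpha d\rceil$. Put $\Lambda=(\ln V(W))/W$, and use the i.i.d. base distribution

$$q(\mathbf y)=\exp\big(-d\,G(\Lambda)-\Lambda|\mathbf y|\big).$$

We claim that, for every data distribution,

$$\mathrm{KL}(p_{\mathbf y}\|q)\le d\,G(\Lambda)+\Lambda.\tag{6}$$

The ratios $S(k-1)/S(k)=k/((M-1)(d-k+1))$ increase with $k$. Hence $V(w-1)/S(w)=\sum_{j=1}^wS(w-j)/S(w)$ increases with $w$, and $V(w)/V(w-1)$ decreases. So $\ln V$ is concave. As $V(0)=1$, it follows that $\ln V(w)\ge\Lambda w$ for $0\le w\le W$.

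By convexity, it suffices to prove (6) for the uniform distribution on the first $r\le N$ words. Its divergence from $q$ is $dG(\Lambda)+\Lambda\,\mathbb E|\mathbf y|-\ln r$. Let $w$ be the weight of the $r$-th word.

- If $w=0$, the claim is immediate.
- If $1\le w\le W$, then $\mathbb E|\mathbf y|\le w$ and $\ln r\ge\ln V(w-1)\ge\Lambda(w-1)$.
- If $w>W$, then $M=K$. The mean weight of the segment is at most the mean weight $\alpha d\le W$ of all words, and $\ln r\ge\ln V(W)=\Lambda W$.

This proves (6), and it remains to expand $\Lambda$.

If $M=K$, the central limit theorem gives $V(W)/K^d\to1/2$. So $\Lambda=\Lambda_0+O(1/d)$, and the right side of (6) is $d\,C(\alpha)+O(1)$.

If $M>K$, then $\alpha<1-1/M$. For $w/d$ in a small fixed neighborhood of $\alpha$, the ratios $S(k-1)/S(k)$ with $k\le w$ are bounded by a constant less than one. Stirling's formula then gives

$$\ln V(w)=\ln S(w)+O(1)=d\varphi(w/d)-\tfrac12\ln d+O(1).$$

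By the minimality of $W$, we conclude that

$$\ln V(W)=d\ln K+O(1),\qquad W=\alpha d+\frac{\ln d}{2\varphi'(\alpha)}+O(1).$$

Consequently

$$\Lambda=\Lambda_0-\frac{\ln K}{2\alpha^2\varphi'(\alpha)}\cdot\frac{\ln d}d+O(1/d).$$

A Taylor expansion of $G$ shows that the right side of (6) is $d\,C(\alpha)+\kappa\ln d+O(1)$. ∎

### C.2 Proof of the lower bound in Theorem 3

For $M=K$ this follows from Theorem 1. Let $M>K$, and keep the distribution and notation of Appendix B.1. Put $\gamma=g_t'(\alpha)/\varphi'(\alpha)>0$. Since $h'(\theta)=\lambda(\alpha)$, we have $g_t'(\alpha)=t(\Lambda_0-\varphi'(\alpha))$, and therefore

$$t+\gamma=\frac{t\Lambda_0}{\varphi'(\alpha)}=2\kappa .$$

For a distribution $P$ on $[M]$ with $a=1-P(0)$, define $F(P)=g_t(a)-\gamma H(P)$. Then $F(P)\ge g_t(a)-\gamma\varphi(a)$, with equality exactly when all nonzero classes have the same mass. The right side is strictly convex in $a$ and stationary at $\alpha$. Hence $F$ has the unique minimizer

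$$P^*=\Big(1-\alpha,\frac\alpha{M-1},\dots,\frac\alpha{M-1}\Big),\qquad F(P^*)=C(\alpha)-\gamma\ln K .$$

Using $\sum_iH(P_i)=d\ln K+T$, we can rewrite (2) as

$$\mathrm{TC}(\mathbf y)\ge d\,C(\alpha)-\ln2+\sum_i\big(F(P_i)-F(P^*)\big)+2\kappa T.\tag{7}$$

Put $\eta=\alpha/(2(M-1))$, and call $P$ *good* if $P(0)>2P(1)$ and $P(1)>\eta$. By Lemma 7, $P^*(0)/P^*(1)=e^{\varphi'(\alpha)}\ge e$, so the good distributions form an open neighborhood of $P^*$. By compactness, $F-F(P^*)$ is bounded below by a positive constant outside it.

If at least $d/2$ of the $P_i$ are not good, the sum in (7) is at least a constant times $d$. Since $T\ge0$, we are then done. Otherwise at least $d/2$ of the $P_i$ are good, and it suffices to prove $T\ge\frac12\ln d-O(1)$.

We use the following theorem of Erdős (1945). If $j$ real numbers all exceed $c>0$, then an interval of length $c$ contains the sums of at most $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt{j+1}$ of their $2^j$ subfamilies.

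Let $Q=\bigotimes_iP_i$. Each good $P_i$ is a mixture in which a fair bit on $\{0,1\}$ has weight $2\eta$. Sample $\mathbf y\sim Q$ accordingly, and let $J$ be the set of coordinates drawn as fair bits. Given $J$ and the remaining coordinates,

$$-\ln Q(\mathbf y)=\text{const}+\sum_{i\in J}y_i\ln\frac{P_i(0)}{P_i(1)},$$

and all coefficients exceed $\ln2$. Also $|J|\sim\mathrm{Bin}(k,2\eta)$ with $k\ge d/2$, so $\mathbb E(|J|+1)^{-1}\le1/(2\eta(k+1))\le1/(\eta d)$. By Jensen's inequality, the $Q$-probability that $-\ln Q(\mathbf y)$ lies in any given interval of length $\ln2$ is at most $(\eta d)^{-1/2}$.

On the support of $U$, put $\xi=\ln(U/Q)=-\ln Q-\ln N$, so that $T=\mathbb E_U\xi$. Splitting $(-\infty,v]$ into intervals of length $\ln2$ and using $U=e^\xi Q$ gives

$$U(\xi\le v)\le\sum_{j\ge0}\frac{2^{-j}e^v}{\sqrt{\eta d}}=\frac{2e^v}{\sqrt{\eta d}} .$$

Therefore

$$\tfrac12\ln d-T\le\int_0^\infty U\big(\xi\le\tfrac12\ln d-s\big)\,\mathrm ds\le\frac2{\sqrt\eta}.\qquad∎$$

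## D Exact and nearly exact factorization

### D.1 Proof of the upper bound in Theorem 4

If $\delta>1/2$, then $\delta\ln(e/\delta)>1/2$, and Theorem 1 gives $R=O(\ell)$. If $\delta\le1/2$, number the data points by $r\in[N]$ in order of decreasing probability, and put $\mathbf y=(r\bmod M,\lfloor r/M\rfloor,0,\dots,0)$. Then $y_2\in\{0,1\}$ and $\Pr(y_2=1)\le\delta$. Hence

$$\mathrm{TC}(\mathbf y)=I(y_1;y_2)\le h(\delta)\le\ell\,\delta\ln(e/\delta).\qquad∎$$

### D.2 Proof of the lower bound in Theorem 4

If $\ell\ge20$, Theorem 1 gives $R\ge\ell/(5e)-\ln2\ge\ell/(10e)$. This suffices because $\delta\ln(e/\delta)\le1$. It is therefore enough to prove $R\ge c\,\delta\ln(e/\delta)$ for an absolute constant $c>0$.

*Small $N$.* Let the masses of $p$ be proportional to $N$ distinct primes. Since $M<N$, every injection produces at least two non-constant coordinates. If $\mathbf y$ were factorized, varying these two coordinates would give four distinct support points whose masses satisfy $p_1p_2=p_3p_4$. This is impossible, so $R>0$. Only finitely many triples $(d,K,M)$ have $M<N\le4\cdot10^6$, so we may assume $N>4\cdot10^6$.

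*Large $N$.* Put $s=\delta^{1/4}/10$. Since $\delta\ge1/N$ and $\delta^{3/4}\ln(e/\delta)\le2$,

$$s^2N\ge20,\qquad s\ge\tfrac1{20}\,\delta\ln(e/\delta).\tag{8}$$

Give every data point mass $\mu=(1-s)/N$, and give one point $\mathbf x_0$ the additional mass $s$. Let $f$ be any injection, relabeled so that $f(\mathbf x_0)=\mathbf 0$. For a set $A$ of coordinates, put $b(A)=\Pr(\mathbf y_A\ne\mathbf 0)$. We will use that $\mathrm{TC}(\mathbf y)\ge I(\mathbf y_A;\mathbf y_{A^c})$.

*Case 1: some $A$ has $b=b(A)\in[\delta/5,2/5]$.* The event $E=\{\mathbf y_A\ne\mathbf 0\}$ consists of $b/\mu$ support points. Let $\mathcal T$ be the set of values of $u=\mathbf y_{A^c}$ at these points. At most $|\mathcal T|\le b/\mu$ support points have both $u\in\mathcal T$ and $\mathbf y_A=\mathbf 0$. Hence $\Pr(u\in\mathcal T)\le2b+s\le9/10$. Since $u\in\mathcal T$ on $E$,

$$\mathrm{TC}(\mathbf y)\ge I(u;\mathbf 1_E)\ge b\,\mathrm{KL}(P_{u|E}\|P_u)\ge b\ln\frac1{2b+s}.$$

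If $b\ge s$, this is at least $s/10$, and (8) applies. If $b<s$, it is at least $\frac\delta5\ln\frac1{3s}\ge\frac\delta{20}\ln(e/\delta)$.

*Case 2: there is no such $A$.* Call a coordinate $i$ heavy if $b(\{i\})>2/5$. Every other coordinate has $b(\{i\})<\delta/5$. Form the set $A_0$ of these other coordinates by adding them one at a time. By induction and the union bound, $b$ is below $2\delta/5$ after each step, and hence below $\delta/5$. So $b(A_0)<\delta/5$.

If at most one coordinate were heavy, at most $M$ support points would have $\mathbf y_{A_0}=\mathbf 0$. This would give $b(A_0)\ge(N-M)\mu\ge0.9\,\delta$. So at least two coordinates are heavy. Let $u$ be one heavy coordinate of $\mathbf y$, and let $v$ consist of all the other coordinates. Then both $\Pr(u=0)$ and $\Pr(v=0)$ lie in $[s,3/5]$.

Suppose that $I(u;v)\le s/1000$. We have $I(u;v)\ge\Pr(v=0)\,\mathrm{KL}(P_{u|v=0}\|P_u)$, and likewise with $u$ and $v$ exchanged. By Pinsker's inequality, each of the pairs

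$$(P_{uv},\,P_u\otimes P_v),\qquad(P_{u|v=0},\,P_u),\qquad(P_{v|u=0},\,P_v)$$

is within total variation distance $\epsilon_0=2000^{-1/2}<0.023$. So $P_{uv}$ is within $3\epsilon_0$ of $Q=P_{u|v=0}\otimes P_{v|u=0}$.

Let $\mathcal G$ be the set of support points of $P_{uv}$ with $u\ne0$ and $v\ne0$. Then $P_{uv}(\mathcal G)\ge(2/5)^2-\epsilon_0$, so $Q(\mathcal G)\ge0.16-4\epsilon_0>0.06$. But each point of $\mathcal G$ has $Q$-mass at most $(\mu/s)^2$, so (8) gives $Q(\mathcal G)\le1/(s^2N)\le0.05$. This contradiction shows that $\mathrm{TC}(\mathbf y)>s/1000$, and (8) completes the proof. ∎

## E Coupling layers

*Proof of Lemma 5(a).* Let $\mathbf e_a$ and $\mathbf e_b$ be the first unit vectors of the two parts. For a vector $\mathbf v$ with entries in $[M]$, put $\langle\mathbf v\rangle=\sum_{i\ge1}v_iM^i$. With $\mathbf y=f(\mathbf x)$, the four layers act as

$$\begin{aligned}
(\mathbf x_a,\ \mathbf x_b)&\mapsto(\mathbf x_a,\ \mathbf x_b+\langle\mathbf x_a\rangle\mathbf e_b)\\
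&\mapsto(\mathbf y_a+\langle\mathbf y_b\rangle\mathbf e_a,\ \mathbf x_b+\langle\mathbf x_a\rangle\mathbf e_b)\\
&\mapsto(\mathbf y_a+\langle\mathbf y_b\rangle\mathbf e_a,\ \mathbf y_b)\\
&\mapsto(\mathbf y_a,\ \mathbf y_b).
\end{aligned}$$

The first and last steps are coupling layers by inspection. In the second step, the unchanged part determines $\mathbf x$ through its digits in base $M$. In the third step, the unchanged part determines $\mathbf y$, and hence $\mathbf x$. In both steps the required integer translation is therefore a function of the unchanged part. We set it to zero on all arguments that do not occur. ∎

*Proof of Lemma 5(b).* Extend $f$ to a permutation of the box $B=\{0,\dots,M\}^d$. Since $B\setminus[K]^d$ has at least two points, we can choose the extension to be even.

Let $\mathbf c\in B$, and let $\mathbf e,\mathbf e'$ be signed unit vectors along different axes, with $\mathbf c-\mathbf e\in B$ and $\mathbf c-\mathbf e'\in B$. Let $\sigma$ translate the line $\mathbf c+\mathbb Z\mathbf e$ by $\mathbf e$ and fix all other points. Define $\sigma'$ in the same way from $\mathbf e'$. Both maps and their inverses are additive coupling layers. Applying $\sigma,\sigma',\sigma^{-1},\sigma'^{-1}$ in this order gives the classical commutator 3-cycle

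$$\mathbf c\mapsto\mathbf c-\mathbf e'\mapsto\mathbf c-\mathbf e\mapsto\mathbf c .$$

During these four layers, no coordinate of any point differs from its starting value by more than one. Points of $B$ thus stay in $\{-1,\dots,M+1\}^d$ and end in $B$.

Every pair of adjacent points of $B$ lies in such a triple, so the triples form a connected hypergraph on $B$. A family of 3-cycles whose supports form a connected hypergraph on a finite set generates its alternating group. Hence the extension of $f$ is a product of these 3-cycles. ∎
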